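# The Optimal Hölder Exponent of Retractions onto Pareto Sets of Concave Polynomials over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization over a polytope of polynomials $f_1,\dots,f_n$ that are concave on all of $\mathbb R^m$. Put $d_i=\max(2,\deg f_i)$. We prove that the polytope has a retraction onto the Pareto-optimal set which is Hölder continuous with exponent $\prod_i 2/d_i$. In particular, quadratic problems have a Lipschitz retraction. For every list of even degrees at least four, we construct a problem in which no retraction has a larger exponent. It has objectives of the listed degrees, some linear objectives, and one strictly concave quadratic objective.

*Mathematics Subject Classification:* 90C29, 54C15, 14P10.

*Keywords:* multi-objective optimization, concave polynomial, retraction, Hölder exponent, fixed point.

## 1. Introduction

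This paper asks how regular a retraction of the feasible domain onto the Pareto-optimal set can be. For concave polynomials over polytopes, the worst case turns out to be a simple function of the degrees. An objective of degree $d\ge4$ can cost a factor $2/d$ in the Hölder exponent, and objectives of degree at most two cost nothing.

In the problem $MOP(X,F)$ one maximizes a continuous map $F=(f_1,\dots,f_n)$ over a nonempty compact convex set $X\subset\mathbb R^m$. Vectors are compared componentwise.

(a) A point $x\in X$ is *Pareto-optimal* if $y\in X$ and $F(y)\ge F(x)$ imply $F(y)=F(x)$. These points form the set $P=Max(X,F)$.

(b) A point is *supported* if it maximizes $w\cdot F$ on $X$ for some $w$ with positive components. Supported points belong to $P$.

Peleg [11] proved that the efficient set of a closed convex set is contractible, and that it is a retract of a convex set when it is closed. Extensions are given in [3], [7] and [9]. Smooth strongly convex problems are studied in [5], and connectedness for convex polynomial problems in [6].

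Our starting point is the paper of Slavov [13]. He assumes that the objectives are concave on $X$ and that one is strictly quasi-concave. He states that
$$r_S(x)=\operatorname{argmax}\Big\{\sum_i f_i(y): y\in X,\ F(y)\ge F(x)\Big\}$$
is a retraction onto $P$, and deduces that $P$ has the fixed point property. Both statements need a further hypothesis (Example 1). They hold when $X$ is a polytope and the objectives are also polynomials concave on $\mathbb R^m$.

In that case Łojasiewicz's inequality gives $r_S$ some Hölder exponent. However, the exponent can be exponentially small even for quadratic objectives (Example 2), as in the error bounds of Wang and Pang [19]. This leaves open whether the loss is due to the map $r_S$ or to the set $P$. We know of no earlier determination of the best exponent over all retractions.

For polynomials concave on $\mathbb R^m$ and a polytope $X$, our aims are to:

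(1) construct a retraction with exponent $\prod 2/d_i$, without any strictness assumption (Theorem 1);

(2) show that this exponent is optimal for every list of degrees, even under Slavov's hypothesis, when the numbers of variables and of objectives of degree at most two are unrestricted (Theorem 2);

(3) show that, for each even $d\ge4$, the worst-case exponent for degree $d$ decays exponentially in the number of variables (Theorem 3).

## 2. General definitions and notions

A *retraction* is a continuous map $r:X\to P$ that fixes every point of $P$. We do not require $F(r(x))\ge F(x)$. The map is *$\alpha$-Hölder* if $|r(x)-r(x')|\le C|x-x'|^\alpha$ for all $x,x'\in X$. Norms are Euclidean unless indicated. The letters $c,C$ denote positive constants, which may depend on the problem and may change from line to line.

A *concave polynomial* is always concave on the whole space. We use the fact that a finite convex function which is constant on a line is constant on every parallel line [12, §8].

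A collection of subsets of $\mathbb R^q$ is *tame* if all its members are fibres of one semialgebraic set. A collection of maps is tame if the collection of their graphs is tame. By the Tarski–Seidenberg theorem, tameness is preserved by any construction given by finitely many first-order formulas in boundedly many tame objects and real parameters.

We need three known results.

(a) **Density theorem** (Arrow, Barankin and Blackwell [1]). In a compact convex subset of $\mathbb R^n$, the maximizers of linear forms with positive coefficients are dense in the set of componentwise maximal points.

(b) **Whitney cubes** [14, Ch. VI]. Let $P\subset\mathbb R^m$ be nonempty and compact, and put $\delta(x)=\operatorname{dist}(x,P)$. The complement of $P$ is a countable union of cubes $Q_\nu=c_\nu+\ell_\nu[-1,1]^m$ with the following properties, where $tQ_\nu=c_\nu+t\ell_\nu[-1,1]^m$:
$$\ell_\nu\le\delta(x)\le C\ell_\nu\quad\text{for }x\in 3Q_\nu,\tag{1}$$
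and each $3Q_\nu$ meets at most $M=M(m)$ of the cubes $3Q_\mu$, itself included. This form is obtained by bisecting the sides of the usual Whitney cubes. By (1), two cubes $3Q_\nu,3Q_\mu$ that meet have comparable sizes.

(c) **Regular vector theorem** (Valette [17]; for families, [18]). Consider a tame collection of sets $A\subset\mathbb R^q$ with empty interior. There are constants $L,N$ such that each $A$ is carried, by an $L$-bi-Lipschitz homeomorphism of $\mathbb R^q$, into the union of the graphs of $N$ functions $\mathbb R^{q-1}\to\mathbb R$ that are $L$-Lipschitz. These homeomorphisms and functions form tame collections.

## 3. Main results

Let $X\subset\mathbb R^m$ be a nonempty polytope and let $f_1,\dots,f_n$ be concave polynomials. Put $d_i=\max(2,\deg f_i)$, number the objectives so that $d_1\ge\dots\ge d_n$, and define
$$\alpha=\prod_{i=1}^{\min(m,n)}\frac2{d_i}\ \ge\ \prod_{i=1}^{n}\frac2{d_i}.$$

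**Theorem 1.** *Under these assumptions there is an $\alpha$-Hölder retraction $r:X\to Max(X,F)$. If all the objectives have degree at most two, $r$ is Lipschitz.*

We first construct a continuous map onto $P$ that moves each point $x$ by $O(\operatorname{dist}(x,P)^\alpha)$. We then reparametrize it to obtain the estimate for all pairs of points.

The first two lemmas are known in substance, see [8] and [2] respectively. We include their proofs.

**Lemma 1.** *Let $f$ be a concave polynomial of degree at most $d$, where $d\ge2$, and put*
$$B(y,p)=f(p)+\nabla f(p)\cdot(y-p)-f(y).$$
*There is an orthogonal projection $\Pi$ such that $B(y+v,p)=B(y,p)$ for $v\in\ker\Pi$, and, for $y,p$ in any fixed ball,*
$$c|\Pi(y-p)|^d\le B(y,p)\le C|y-p|^2.$$

*Proof.* Let $\ker\Pi$ consist of the vectors $v$ for which $\nabla f\cdot v$ is constant. The invariance is immediate, and the upper bound is Taylor's formula.

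For a unit vector $e\perp\ker\Pi$, put $\varphi(t)=B(p+te,p)$. This convex polynomial is nonnegative and vanishes at zero, so it is nondecreasing for $t\ge0$. If $\varphi(1)=0$, it vanishes identically. Then $B(\cdot,p)$ is constant on all lines parallel to $e$, which gives $e\in\ker\Pi$, a contradiction. By compactness, $\varphi(1)\ge c$ uniformly in $p$ and $e$.

For $0<t\le1$, the polynomial $s\mapsto\varphi(ts)$ is bounded by $\varphi(t)$ on $[0,1]$. Its coefficients are therefore $O(\varphi(t))$, and so $\varphi(1)\le Ct^{-d}\varphi(t)$. For bounded $t\ge1$, use $\varphi(t)\ge\varphi(1)$. ∎

**Lemma 2.** *Let $g_1,\dots,g_N$ be convex polynomials, and put $S(b)=\{y\in X:g_j(y)\le b_j\text{ for all }j\}$. If $b^k\to b$, all $S(b^k)$ are nonempty, and $y\in S(b)$, then $\operatorname{dist}(y,S(b^k))\to0$.*

*Proof.* Include the inequalities defining $X$ among the constraints. It suffices to treat a subsequence along which points $y^k\in S(b^k)$ converge to some $y'\in S(b)$. Put $v=y-y'$ and fix $0<t<1$.

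If $g_j(y'+tv)<b_j$, then $g_j(y^k+tv)<b_j^k$ for large $k$. Otherwise the convex polynomial $g_j$ is constant on $[y',y]$, hence on the line through this segment, and so $g_j(y^k+tv)=g_j(y^k)$.

Thus $y^k+tv\in S(b^k)$ for large $k$. The upper limit of the distances is at most $(1-t)|v|$, and we let $t\to1$. ∎

**Lemma 3.** *The set $P$ is nonempty and compact, and the supported points are dense in it.*

*Proof.* Supported points exist, so $P\ne\emptyset$. Let $p^k\in P$ converge to $p$, and let $y\in X$ satisfy $F(y)\ge F(p)$. Lemma 2 gives $y^k\to y$ in $X$ with $F(y^k)\ge F(p^k)$. Equality must hold, so $F(y)=F(p)$. Hence $P$ is closed.

By concavity, the maximal points of $\operatorname{conv}F(X)$ are exactly the points of $F(P)$. Given $p\in P$, the density theorem therefore gives supported points $p^k$ with $F(p^k)\to F(p)$. Lemma 2 gives $y^k\to p$ in $X$ with $F(y^k)\ge F(p^k)$. The points $y^k$ are supported as well. ∎

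Take the Whitney cubes of $P$. For each $\nu$ choose a supported point $p_\nu$ with $|p_\nu-c_\nu|\le2\delta(c_\nu)$. Scale its weight $w^\nu$ so that the convex polynomial
$$g_\nu(y)=w^\nu\cdot\big(F(p_\nu)-F(y)\big)$$
takes values in $[0,1]$ on $X$. Put
$$\beta_\nu(x)=\min\big\{2,\max\{0,\,3-\|x-c_\nu\|_\infty/\ell_\nu\}\big\}.$$
This function equals $2$ on $Q_\nu$ and vanishes outside $3Q_\nu$.

For $x\notin P$, let $S(x)$ be the set of minimizers over $y\in X$ of
$$\max_\nu\big(g_\nu(y)+\beta_\nu(x)\big).\tag{2}$$
The maximum is at least $2$, so only the at most $M$ indices with $\beta_\nu(x)>0$ matter. We call them *active*. The set $S(x)$ is nonempty, compact and convex. Let $R(x)$ be its point nearest to $x$.

The weights $w^\nu$ may be arbitrarily unbalanced, so we need an estimate that does not depend on them. The bound of Stewart [15] and Todd [16] for weighted least squares is a linear precedent.

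**Lemma 4.** *The map $R:\mathbb R^m\setminus P\to P$ is continuous, and its restrictions to the cubes $3Q_\nu$ form a tame collection. For $x\notin P$ in any fixed ball,*
$$|R(x)-x|\le C\delta(x)^\alpha.$$

*Proof.* Passing to a dominating point strictly decreases every $g_\nu$, and hence (2). Therefore $S(x)\subset P$.

The minimum $v(x)$ of (2) is continuous. Locally, $S(x)$ is given by finitely many inequalities $g_\nu(y)\le v(x)-\beta_\nu(x)$. Thus $S$ has closed graph, and it is lower semicontinuous by Lemma 2. It follows that $R$ is continuous. On $3Q_\nu$ it is defined by a first-order formula in the data of at most $M$ cubes, which gives tameness.

It remains to prove the estimate. Write $X=\{y:s_l(y)\ge0,\ l\in\Lambda\}$, where the $s_l$ are affine with unit gradients. Let $B_i,\Pi_i$ be given by Lemma 1 for $f_i$. The Karush–Kuhn–Tucker conditions at $p_\nu$ give, for all $y\in\mathbb R^m$,
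$$g_\nu(y)=\sum_iw_i^\nu B_i(y,p_\nu)+\sum_{l:\,s_l(p_\nu)=0}\lambda_l^\nu s_l(y),\qquad\lambda_l^\nu\ge0.\tag{3}$$

Let $I$ be the disjoint union of $\{1,\dots,n\}$ and $\Lambda$. For $l\in\Lambda$, put $d_l=2$ and let $\Pi_l$ be the orthogonal projection onto $\mathbb R\nabla s_l$. For $T\subset I$, let $\Pi_T$ be the orthogonal projection onto the sum of the ranges of the $\Pi_i$, $i\in T$. There are finitely many sets $T$, so one constant $A\ge1$ satisfies
$$|\Pi_Tu|\le A\max_{i\in T}|\Pi_iu|\quad\text{for all }T\text{ and }u.\tag{4}$$
For empty $T$, both sides are zero.

Fix $x$ and a nearest point $p\in P$. Put $y=R(x)$, $u=y-p$ and $\sigma_i=|\Pi_iu|$. Let $K>A$ be a large constant, independent of $x$.

*Step 1: a gap among the numbers $\sigma_i$.* Start with
$$\theta=\max\Big\{\delta(x),\ \max_{\nu\text{ active}}|p_\nu-p|\Big\}\le C\delta(x).$$
As long as some $i\in I$ satisfies $\theta<\sigma_i<K\theta^{2/d_i}$, replace $\theta$ by $\sigma_i$. Each index is used at most once. Throughout, $\theta$ is bounded by a constant independent of $K$ and $x$.

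At any stage let $T=\{i:\sigma_i\le\theta\}$. If the range of the chosen $\Pi_i$ lies in that of $\Pi_T$, then $\sigma_i\le A\theta$ by (4), so the replacement costs only a constant factor. Every other replacement increases the rank of $\Pi_T$, so there are at most $m$ of those. Consequently the final value satisfies
$$\theta\le C\delta(x)^\alpha,\qquad \sigma_i\ge K\theta^{2/d_i}\quad\text{for }i\notin T.\tag{5}$$
Put $z=p+\Pi_Tu$. Then $|z-p|\le\min(A\theta,|u|)$, and $\Pi_i(z-y)=0$ for $i\in T$.

*Step 2: $g_\nu(z)\le g_\nu(y)$ for every active $\nu$.* We compare the terms of (3). Those with index in $T$ have equal values at $y$ and $z$.

Consider an objective $i\notin T$. Since $\theta$ is bounded, for large $K$ we have
$$|\Pi_i(y-p_\nu)|\ge\sigma_i-\theta\ge\tfrac K2\theta^{2/d_i}.$$
Lemma 1 then gives, again for large $K$,
$$B_i(y,p_\nu)\ge c(K/2)^{d_i}\theta^2\ge C(A+1)^2\theta^2\ge B_i(z,p_\nu),$$
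where $c,C$ are the constants of that lemma.

For a constraint $l\notin T$ we have
$$|s_l(y)-s_l(p)|\ge K\theta,\qquad|s_l(z)-s_l(p)|\le A\theta.\tag{6}$$
If $l$ occurs in (3), then $0\le s_l(p)\le\theta$. Since $s_l(y)\ge0$, (6) forces $s_l(y)\ge s_l(p)+K\theta\ge s_l(z)$.

*Step 3: moving towards $z$.* Suppose $s_l(y)=0$. If $l\in T$, then $s_l(z)=0$. If $l\notin T$, then (6) gives $s_l(z)\ge(K-A)\theta>0$. Hence $y+\varepsilon(z-y)\in X$ for small $\varepsilon>0$.

By Step 2 and convexity, this point lies in $S(x)$. Since $y$ is the point of $S(x)$ nearest to $x$, it follows that
$$|y-x|\le|z-x|\le(A+1)\theta.$$
Now apply (5). ∎

Lemma 4 does not control the oscillation of $R$ between very close points outside $P$. The next two lemmas deal with this. The first is a weak uniform form of Valette's Lipschitz triangulation theorem [17], and we derive it by his method.

**Lemma 5.** *Consider a tame collection of $k$-tuples $(A_1,\dots,A_k)$ of subsets of a fixed ball in $\mathbb R^q$. For each tuple there are a finite simplicial complex $\mathcal K$ and an injection $\Theta:|\mathcal K|\to\mathbb R^q$ such that every $A_i$ is a union of images of open simplices. The complexes can be taken from a finite list, and the maps can be taken tame and uniformly Lipschitz.*

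*Proof.* We use induction on $q$, the case $q=0$ being trivial. Apply the regular vector theorem to the union of the boundaries of the $A_i$. After a uniformly bi-Lipschitz change of coordinates and a translation, the sets lie in a fixed cube $W\times[-b,b]$. Their boundaries lie in the graphs of uniformly Lipschitz functions $\xi_j$. By truncating and sorting, assume $-b\le\xi_1\le\dots\le\xi_N\le b$.

Every vertical fibre of $A_i$ is now a union of some of the points $\xi_j(x)$ and some of the open intervals between consecutive ones. Apply the induction hypothesis to $W$ and to its subsets defined by the conditions
$$\xi_j(x)=\xi_{j+1}(x),\qquad(x,\xi_j(x))\in A_i,\qquad\Big(x,\tfrac{\xi_j(x)+\xi_{j+1}(x)}2\Big)\in A_i.$$
After passing to a subcomplex, we obtain a homeomorphism $\Theta':|\mathcal K'|\to W$.

Put $\gamma_j=(\xi_{j+1}-\xi_j)\circ\Theta'$. After one barycentric subdivision, the zero set $Z_j$ of $\gamma_j$ is a full subcomplex. Let $\eta_j$ be affine on each simplex, equal to $0$ at the vertices in $Z_j$ and to $1$ at the others. It vanishes exactly on $Z_j$.

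Moreover $\gamma_j\le C\eta_j$. Indeed, on a simplex meeting $Z_j$ we have $\operatorname{dist}(\cdot,Z_j)\le C\eta_j$, and $\gamma_j$ is uniformly Lipschitz. On any other simplex, $\eta_j=1$ and $\gamma_j\le2b$.

Put $\zeta_j=\eta_1+\dots+\eta_{j-1}$. On the polyhedron $\{(x,s):x\in|\mathcal K'|,\ 0\le s\le\zeta_N(x)\}$ define
$$\Theta\big(x,\zeta_j(x)+\tau\eta_j(x)\big)=\big(\Theta'(x),\ \xi_j(\Theta'(x))+\tau\gamma_j(x)\big),\qquad0\le\tau\le1.$$
This is a continuous injection. Over the open simplices of $\mathcal K'$, the graphs of the $\zeta_j$ and the bands between them divide the polyhedron into convex cells. Each $A_i$ is a union of images of cells. Only finitely many such cell complexes occur, and we triangulate each of them.

On a band, the last coordinate of $\Theta$ is locally Lipschitz. Its differential is almost everywhere
$$d(\xi_j\circ\Theta')+\tau\,d\gamma_j+\frac{\gamma_j}{\eta_j}\,(ds-d\zeta_j-\tau\,d\eta_j),$$
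which is uniformly bounded. Thus $\Theta$ is uniformly bounded and uniformly Lipschitz on each closed cell. Since the polyhedra come from a finite list, it is uniformly Lipschitz on the whole polyhedron. Every step preserves tameness. ∎

The next lemma is a uniform Lipschitz analogue of the $C^1$ results in [4] and [10].

**Lemma 6.** *Let $Q=[-3,3]^m$ and $\varepsilon>0$. Consider a tame, uniformly bounded collection of continuous maps $\psi:Q\to\mathbb R^m$. There are a constant $L$ and a tame collection of maps $h_\psi:Q\to Q$ such that $|h_\psi(x)-x|\le\varepsilon$, and both $h_\psi$ and $\psi\circ h_\psi$ are $L$-Lipschitz.*

*Proof.* Apply Lemma 5 to the graphs. After passing to subcomplexes, we obtain uniformly Lipschitz maps $(\Theta_\psi,\psi\circ\Theta_\psi)$, where $\Theta_\psi:|\mathcal K|\to Q$ is a homeomorphism. We may treat each of the finitely many complexes separately.

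By the Arzelà–Ascoli theorem, finitely many of the maps $\Theta_\psi$, say $\Theta^1,\dots,\Theta^N$, form an $\varepsilon/2$-net for all of them in the uniform norm. Simplicial approximation of the inverses gives piecewise linear maps $\kappa^a:Q\to|\mathcal K|$ with $|\Theta^a(\kappa^a(x))-x|\le\varepsilon/2$.

Given $\psi$, choose $\Theta^a$ within $\varepsilon/2$ of $\Theta_\psi$ and put $h_\psi=\Theta_\psi\circ\kappa^a$. There are only finitely many $\kappa^a$, so all the assertions follow. ∎

**Proof of Theorem 1.** Keep only the cubes $Q_\nu$ that meet $X$. Let $\Omega$ be the union of the corresponding cubes $3Q_\nu$, which is a bounded set. Colour these cubes with colours $1,\dots,M$ so that cubes $3Q_\nu$ of the same colour are disjoint.

We construct continuous maps $r_s:\Omega\to P$, $0\le s\le M$, with three properties:

(i) $|r_s(x)-x|\le C\ell_\nu^\alpha$ on $3Q_\nu$;

(ii) the restrictions of $r_s$ to the cubes $3Q_\nu$ form a tame collection;

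(iii) if $\nu$ has colour at most $s$, then $r_s$ is $C\ell_\nu^{\alpha-1}$-Lipschitz on $(2-s/M)Q_\nu$.

By Lemma 4 we can take $r_0=R$. Suppose $r_{s-1}$ is given. For $\nu$ of colour $s$, put
$$\psi_\nu(\xi)=\ell_\nu^{-\alpha}\big(r_{s-1}(c_\nu+\ell_\nu\xi)-c_\nu\big),\qquad\xi\in[-3,3]^m.$$
These maps are tame and uniformly bounded, so Lemma 6 gives maps $h_\nu$. Fix a piecewise linear function $\chi:[-3,3]^m\to[0,1]$ that equals $1$ on $[-2,2]^m$ and $0$ on the boundary. On the cubes $3Q_\nu$ of colour $s$ define
$$H(c_\nu+\ell_\nu\xi)=c_\nu+\ell_\nu\big(\xi+\chi(\xi)(h_\nu(\xi)-\xi)\big),$$
and let $H$ be the identity elsewhere.

The map $H$ sends each of these cubes into itself, and it is uniformly Lipschitz on every $3Q_\mu$. Neighbouring cubes have comparable sizes. Hence, for a small fixed $\varepsilon$, it moves each point of $3Q_\mu$ by at most $\ell_\mu/M$.

Put $r_s=r_{s-1}\circ H$. Properties (i) and (ii) persist. For colour $s$, property (iii) follows from the Lipschitz bound on $\psi_\nu\circ h_\nu$. For an earlier colour it follows because $H$ maps $(2-s/M)Q_\mu$ into $(2-(s-1)/M)Q_\mu$. There are only $M$ steps, so the final constants are independent of $\nu$.

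Let $r=r_M$ on $X\setminus P$ and let $r$ be the identity on $P$. Then $|r(x)-x|\le C\delta(x)^\alpha$ on $X$. Take $x,x'\in X$ with $t=|x-x'|>0$. If $\delta(x)\le2t$, then
$$|r(x)-r(x')|\le t+C(2t)^\alpha+C(3t)^\alpha\le Ct^\alpha.$$
Otherwise $\delta\ge t$ on $[x,x']$. This segment is covered by finitely many cubes $Q_\nu$, each with $\ell_\nu\ge t/C$. By (iii), $r$ is $Ct^{\alpha-1}$-Lipschitz on the segment, which gives the same bound. ∎

By Brouwer's theorem, $Max(X,F)$ therefore has the fixed point property under the assumptions of Theorem 1.

We now show that the exponent cannot be improved. A concave polynomial of degree greater than two has even degree, so the next theorem covers every list of such degrees.

**Theorem 2.** *Let $d_1,\dots,d_k\ge4$ be even, and put $\alpha=\prod_{j=1}^k2/d_j$. There is a problem on $X=[0,1]^{2k+2}$ whose objectives are $k$ concave polynomials of degrees $d_1,\dots,d_k$, together with $2k+2$ linear functions and one strictly concave quadratic, with the following property. For some $c>0$, every retraction $r:X\to Max(X,F)$ satisfies*
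$$\max_{|x-x'|\le2t}|r(x)-r(x')|\ge c\,t^\alpha\qquad(0<t\le1).$$
*In particular, no retraction is Hölder with an exponent larger than $\alpha$.*

The Pareto set will consist of two sheets. They come within $2t$ of each other at a distance of order $t^\alpha$ from their junction. The construction uses one polynomial for each degree.

**Lemma 7.** *For even $d\ge4$, the polynomial*
$$G_d(x,y,e)=x^d+x^2(y^2+e^2)-exy+y+13(y^2+e^2)+13(y^2+e^2)^2$$
*has degree $d$ and is convex on $\mathbb R^3$. Moreover:*

*(a) for $x,e\in[0,1]$, it is nondecreasing in $y\ge0$;*

*(b) for $y=0$, it is strictly increasing in $x\ge0$;*

*(c) for $0<y\le1$ and $e=y^{1-2/d}$, its unique minimizer in $x$ lies between $y^{2/d}/(d+4)$ and $y^{2/d}$.*

*Proof.* Put $\rho=(y^2+e^2)^{1/2}$. The second derivative in a direction $(\xi,\eta)\in\mathbb R\times\mathbb R^2$ is at least
$$(12x^{d-2}+2\rho^2)\xi^2-(8|x|+2)\rho|\xi||\eta|+(26+52\rho^2+2x^2-|x|)|\eta|^2.$$
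The last coefficient is at least $13(1+\rho^2)$. The expression is therefore nonnegative, because
$$52(12x^{d-2}+2\rho^2)(1+\rho^2)\ge104\max(1,x^2)\rho^2\ge(8|x|+2)^2\rho^2.$$

In (a) we have $\partial_yG_d\ge1-ex\ge0$, and (b) is immediate. The function is strictly convex in $x$, and its minimizer solves
$$d\,x^{d-1}+2x(y^2+e^2)=ey.\tag{7}$$
For (c), put $h=y^{2/d}\le1$ and $x=sh$. Then (7) becomes $d\,s^{d-1}+2s(1+h^2)=1$. Hence $0<s\le1$ and $1\le(d+4)s$. ∎

**Proof of Theorem 2.** Write the variables as $u=(a,b,x_1,\dots,x_k,e_1,\dots,e_k)$ and put $x_0=a+b$. We maximize
$$b-2a,\qquad a-2b,\qquad-|u|^2,$$
$$e_j,\qquad-e_j,\qquad-G_{d_j}(x_j,x_{j-1},e_j)\qquad(1\le j\le k).$$

Every Pareto-optimal point has $ab=0$. Otherwise we decrease $a$ and $b$ by the same small amount. This improves the first three objectives and, by Lemma 7(a), worsens none.

At a Pareto-optimal point, $x_{j-1}=0$ implies $x_j=0$. Otherwise decreasing $x_j$ gives a dominating point, by Lemma 7(a) and (b). Combining the two observations,
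$$u\in P\ \text{ and }\ a=b\quad\Longrightarrow\quad x_k=0.\tag{8}$$

Fix $t\in(0,1]$. Starting with $x_0=t$, define successively $e_j=x_{j-1}^{1-2/d_j}$, and let $x_j$ minimize $G_{d_j}(\cdot,x_{j-1},e_j)$. By Lemma 7(c), these numbers lie in $(0,1]$, and $x_k\ge ct^\alpha$ with $c=\prod_j(d_j+4)^{-1}$. Put
$$p^+=(t,0,x_1,\dots,x_k,e_1,\dots,e_k),\qquad p^-=(0,t,x_1,\dots,x_k,e_1,\dots,e_k).$$

Both points are Pareto-optimal. Indeed, suppose $u'\in X$ and $F(u')\ge F(p^+)$. From $b'-2a'\ge-2t$ and $a'-2b'\ge t$ we get $b'=0$ and $a'=t$. The objectives $\pm e_j$ give $e_j'=e_j$. Uniqueness of the minimizers then gives $x_j'=x_j$ for $j=1,\dots,k$ in turn. Thus $u'=p^+$. The argument for $p^-$ is symmetric.

Let $r$ be any retraction. It maps $[p^+,p^-]$ to a path in $P$ along which $a-b$ passes from $t$ to $-t$. By (8), some point $q$ of the segment has an image whose coordinate $x_k$ is zero. Therefore
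$$|q-p^+|\le\sqrt2\,t,\qquad|r(q)-r(p^+)|\ge ct^\alpha.\qquad∎$$

A variant of the construction uses fewer variables.

**Theorem 3.** *Let $m\ge2$ and let $d\ge4$ be even. Consider all problems with concave polynomial objectives of degree at most $d$ on a polytope in $\mathbb R^m$. Let $\alpha(m,d)$ be the supremum of the exponents $\beta$ for which every such problem has a $\beta$-Hölder retraction onto its Pareto set. Then*
$$\Big(\frac2d\Big)^{m}\le\alpha(m,d)\le\Big(\frac2{d-1}\Big)^{m-1}.$$
*The same bounds hold if one objective is required to be strictly concave.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound, let $x=(x_0,\dots,x_{m-1})$ range over $[-1,1]\times[0,1]^{m-1}$, and maximize
$$x_0,\qquad-x_0,\qquad-|x|^2,\qquad-G_d(x_j,x_{j-1},x_{j-1})\quad(1\le j<m).$$
For $x\in[0,1]$, the function $G_d(x,y,y)$ is nondecreasing in $y\ge0$. As before, a Pareto-optimal point with $x_0=0$ therefore has $x_{m-1}=0$.

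Take $e=y$ with $0<|y|\le1$, and put $h=|y|^{2/(d-1)}$ and $x=sh$. Equation (7) becomes $d\,s^{d-1}+4sh=1$. The minimizer thus depends only on $|y|$ and lies in $[h/(d+4),h]$.

Successive minimization from $x_0=\pm t$ gives two Pareto-optimal points that differ only in $x_0$. Their last coordinate is at least $c\,t^{(2/(d-1))^{m-1}}$. Every path in $P$ between them meets $\{x_0=0\}$, and we conclude as in Theorem 2. ∎

Thus Lipschitz retractions can fail to exist already for degree four in the plane. We do not determine $\alpha(m,d)$ exactly.

We finish with the two examples announced in the introduction. Efficient sets of general compact convex sets need not be closed [1], so the polytope in Theorem 1 cannot be replaced by an arbitrary compact convex set. The first example shows that concavity on the polytope alone is not enough either.

**Example 1.** On $X=[0,1]^2$ maximize
$$f_1=8v-(3+u^2)v^2,\qquad f_2=-v,\qquad f_3=-(1-u)^2-(1-v)^2.$$
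The Hessian of $-f_1$ has nonnegative diagonal and determinant $12v^2(1-u^2)$. So $f_1$ is concave on $X$, and $f_3$ is strictly concave.

If $F(u',v')\ge F(u,v)$, then $f_2$ gives $v'\le v$, and $f_3$ then gives $u'\ge u$. The function $f_1$ is strictly increasing in $v$, and strictly decreasing in $u$ when $v>0$. It follows that
$$P=\big([0,1]\times(0,1]\big)\cup\{(1,0)\}.$$
This set is not closed, so it is not a retract of $X$. Its self-map $(u,v)\mapsto(0,(u+v)/2)$ has no fixed point. Theorems 1 and 3 of [13] therefore fail as stated. The step that fails is the lower semicontinuity asserted in Lemma 5 of that paper. None of our proofs relies on [13].

**Example 2.** For $(s,x_0,\dots,x_k)\in[0,1]^{k+2}$ maximize
$$-s-x_0,\qquad x_{j-1}-x_j^2\quad(1\le j\le k),\qquad-s^2+\sum_{j=0}^k(5x_j-x_j^2).$$
The last objective is strictly concave. The sum of the objectives is strictly decreasing in $s$ and strictly increasing in every $x_j$.

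Every point at least as good as $(t,0,\dots,0)$ satisfies $x_j\le t^{2^{-j}}$. The point with $s=0$ that attains all these bounds is itself at least as good. Hence
$$r_S(t,0,\dots,0)=\big(0,t,t^{1/2},\dots,t^{2^{-k}}\big)\qquad(0\le t\le1).$$
So $r_S$ has Hölder exponent at most $2^{-k}$, whereas Theorem 1 gives a Lipschitz retraction onto the same Pareto set.
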